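# Local Min-Max Equilibria on a Box Are NP-Hard to Find at High Precision and PSPACE-Hard to Check

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of the local min-max equilibrium of Mangoubi, Sachdeva and Vishnoi. Their algorithm takes time polynomial in $1/\varepsilon$ and chooses its own tolerance from $[\varepsilon/2,\varepsilon]$. We show that under box constraints neither feature can be removed unless P = NP. Although equilibria always exist, finding one is NP-hard 1) for quadratic losses when $\varepsilon$ is given in binary, and 2) for cubic losses at any fixed, prescribed rational $\varepsilon\le 1/4$. Both results hold when the min-player has only two moves. For quadratic losses an NP oracle suffices to find an equilibrium, whereas checking one is PSPACE-hard. For general smooth losses on a box, a tolerance window of width $\eta$ costs a factor $1/\eta$ in running time, and this exponent is optimal under the randomized Strong Exponential Time Hypothesis. Without constraints a prescribed tolerance is tractable, but small prescribed tolerances become NP-hard once the max-player must also satisfy a second-order condition.

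## 1 Introduction

Consider $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$ for a smooth, bounded loss with no convexity or concavity. Mangoubi, Sachdeva & Vishnoi (2020), henceforth MSV, proposed an equilibrium for this problem in which the min-player looks ahead (see also Keswani et al., 2022). She samples a move, and the max-player may answer along any path on which $f$ grows at rate more than $\varepsilon$. At an equilibrium the max-player cannot move, and few of the min-player's moves remain profitable after his best answer. MSV prove their convergence theorem on $\mathbb R^d\times\mathbb R^d$, and extend the definition and the algorithm to compact convex domains in their Appendix G.

Their theorem invites two improvements. Its running time is polynomial in $1/\varepsilon$, and one might hope for $\log(1/\varepsilon)$. It also returns an $\varepsilon^\star$-equilibrium only for *some* $\varepsilon^\star\in[\varepsilon/2,\varepsilon]$. For stationary points such a clause would be harmless, since a solution at one tolerance solves every larger one. Here a larger tolerance also takes paths away from the max-player, and can destroy an equilibrium.

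**Our contributions.** Our main result (Theorem 2.3) is a single reduction that rules out both improvements on a box, unless P = NP. It shows that finding an equilibrium is NP-hard when the tolerance must lie in an exponentially narrow window $[\varepsilon_0,\varepsilon_0+\eta]$, for any rational $\varepsilon_0\in[0,1/4]$. The loss is quadratic if $\varepsilon_0=0$ and has one cubic monomial otherwise. The min-player controls one scalar and has two moves, and the loss is strongly concave in all but one of the max-player's coordinates.

We match this with upper bounds on boxes (Theorem 2.5). For quadratic losses the search problem is polynomial-time equivalent to SAT. For efficiently computable smooth losses, a version of the MSV algorithm handles a window of width $\eta$ at cost proportional to $1/\eta$. Under the randomized Strong Exponential Time Hypothesis (SETH), no algorithm has a smaller exponent (Theorem 2.6).

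Checking an equilibrium of a quadratic loss on the cube is PSPACE-hard (Theorem 2.7). So checking is strictly harder than finding, unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. Theorem 2.8 shows what remains of the hardness without constraints.

**Related work**

*Hardness of min-max optimization.* Daskalakis et al. (2021) proved that first-order stationary points are PPAD-hard to find under coupled constraints. This was extended to product constraints (Bernasconi & Castiglioni, 2026) and to quadratics on the cube (Bernasconi et al., 2026; Anagnostides et al., 2026). These points always exist and are easy to check, so finding them cannot be NP-hard unless NP = coNP (Megiddo & Papadimitriou, 1991). Our result passes this barrier for the same class of quadratic losses, because of the look-ahead. The PPAD results already hold at inverse-polynomial accuracy, where the MSV equilibrium with its usual window is tractable.

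*Greedy paths.* Mangoubi & Vishnoi (2021) introduced responses along greedy paths. They remark that the best such response may be intractable to compute, and that the first-order equilibrium admits points where both players are at local minima. We know of no earlier hardness theorem for these equilibria that comes from the max-player's response.

*Hardness of local optimality.* Finding an exact local minimizer of a quadratic over a polytope is NP-hard (Ahmadi & Zhang, 2022). Finding very accurate local pure Nash equilibria is $\mathrm{FP}^{\mathrm{NP}}$-complete (Kontogiannis et al., 2026). Those notions exclude a continuum of deviations, beyond first order, whereas our min-player has two deviations. Pardalos & Vavasis (1991) showed that one nonconvex direction makes *global* quadratic minimization NP-hard.

*Borrowed tools.* Our quadratic gates are a variant of those of Fearnley et al. (2024), whose geometrically decreasing weights go back to Krentel (1990). Reading bits from a scalar by repeated folding is standard (e.g., Telgarsky, 2016). The slowly rising tolerance in Theorem 2.5(c) is the idea of MSV and of Mangoubi & Vishnoi (2021).

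## 2 Theoretical Results

Except in Theorem 2.8, $\mathcal X$ and $\mathcal Y$ are boxes with rational endpoints. We write $d$ for the total number of variables. We assume that $|f|\le b$ and that $f$ and $\nabla f$ are $L$-Lipschitz. Numbers are written in binary, and polynomials are given by their coefficients. A loss is *efficiently computable* if it is given by $b$, $L$ and a polynomial-time program that evaluates $f$ and $\nabla f$ exactly at rational points.

The *slope* at $(x,y)$ is
$$s(x,y)=\max\{\langle\nabla_yf(x,y),v\rangle:\ \|v\|_\infty\le1,\ y+\tau v\in\mathcal Y\text{ for small }\tau>0\}.$$
This is the $\ell_1$-norm of the projection of $\nabla_yf$ onto the tangent cone, which is how we read MSV's projected gradient. It is a sum of one nonnegative term per coordinate, and it is lower semicontinuous. The next two definitions are MSV's Definitions G.2 and G.3.

**Definition 2.1.** *A continuous, piecewise differentiable path $\gamma$ in $\mathcal Y$ is $\varepsilon$-increasing at $x$ if $\|\gamma'\|_\infty\le1$ and the right derivative of $f(x,\gamma(\tau))$ exceeds $\varepsilon$ throughout. The simulated loss $\mathcal L_\varepsilon(x,y)$ is the supremum of $f(x,\cdot)$ over the endpoints of such paths from $y$, including $y$ itself.*

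If such a path visits $y$ and later $y'$, then
$$f(x,y')-f(x,y)\ge\varepsilon\|y'-y\|_\infty.\tag{1}$$

**Definition 2.2.** *Given proposal distributions $\mathcal D_{x,y}$ with $x+\Delta\in\mathcal X$, a point $(x,y)$ is an $\varepsilon$-equilibrium if*
$$s(x,y)\le\varepsilon\qquad\text{and}\qquad\Pr_{\Delta\sim\mathcal D_{x,y}}\big[\mathcal L_\varepsilon(x+\Delta,y)<f(x,y)-\varepsilon\big]\le\varepsilon.$$

MSV write $\mathcal L_\varepsilon(x,y)$ in place of $f(x,y)$. The two are equal when $s(x,y)\le\varepsilon$.

Our lower bounds on boxes use the *two-move proposal*: $\mathcal X=[0,1]$, and $x+\Delta$ is uniform on $\{0,1\}$. This is MSV's normalized stochastic gradient step followed by projection, when $f$ is written as the average of $f+Mx$ and $f-Mx$ with $M>\sup|\partial_xf|$. The proof of Theorem 2.3 needs only that each endpoint is proposed with probability more than $\varepsilon$.

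### 2.1 Lower and upper bounds

**Theorem 2.3 (Main result).** *Given a 3-CNF formula $F$ with $n$ variables and $m$ clauses and a rational $\varepsilon_0\in[0,1/4]$, one can construct in polynomial time a number $\eta=2^{-\Theta(n+m)}$, a box $\mathcal Y\subseteq[0,14]^{O(n+m)}$ and a polynomial $f$ on $[0,1]\times\mathcal Y$ such that:*

1. *$f$ is a quadratic plus the monomial $-12\varepsilon_0x^2y_1$. Its coefficients are bounded by an absolute constant, and it is strongly concave in the coordinates of $y$ other than $y_1$.*
2. *If $F$ is satisfiable, a satisfying assignment can be computed in polynomial time from any rational point that is an $\varepsilon$-equilibrium for the two-move proposal for some $\varepsilon\in[\varepsilon_0,\varepsilon_0+\eta]$.*

*When $\varepsilon_0=0$, one may take $\mathcal Y$ to be the unit cube.*

A decoded assignment can be checked, so we obtain the following.

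**Corollary 2.4.** *For the two-move proposal, both of these problems are NP-hard.*

*(a) Given a quadratic on the unit cube and $\varepsilon>0$ in binary, find an $\varepsilon^\star$-equilibrium for some $\varepsilon^\star\in[0,\varepsilon]$.*

*(b) For any fixed rational $\varepsilon\in(0,1/4]$, find an $\varepsilon$-equilibrium of a given cubic on a box, with $b,L\le\mathrm{poly}(d)$.*

**Theorem 2.5 (Upper bounds).** *On a box, an $\varepsilon$-equilibrium exists for every $\varepsilon\ge0$ and every $\mathcal D$.*

*(a) If $f$ is quadratic and $\varepsilon\ge0$ is rational, one can be found in polynomial time with an NP oracle.*

*If $f$ is efficiently computable and $\varepsilon_0,\eta\in(0,1]$ are rational, an $\varepsilon$-equilibrium for some $\varepsilon\in[\varepsilon_0,\varepsilon_0+\eta]$ can be found*

*(b) in polynomial time with an NP oracle, and*

*(c) with probability $9/10$ and no oracle, using $\mathrm{poly}(d,b,L,1/\varepsilon_0)/\eta$ evaluations and samples from $\mathcal D$. For the two-move proposal, the running time exceeds this bound by a factor polynomial in the input length.*

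Randomized SETH (Impagliazzo & Paturi, 2001) implies that, for every $c>0$, no randomized algorithm decides satisfiability of CNF formulas $F$ on $n$ variables in time $2^{(1-c)n}\mathrm{poly}(|F|)$.

**Theorem 2.6 (The cost of the window).** *Fix a rational $\varepsilon_0\in(0,1/4]$ and $c>0$. Under randomized SETH, the problem in Theorem 2.5(c) cannot be solved in time $\eta^{-(1-c)}$ times a polynomial in the input length. This holds even for scalar $x$ and $y$, the two-move proposal, and $b,L=O(1)$.*

**Theorem 2.7 (Checking).** *Fix a rational $\varepsilon\in[0,1/4]$. For quadratics on the unit cube, it is PSPACE-hard to distinguish $\mathcal L_\varepsilon(x,y)\ge1$ from $\mathcal L_\varepsilon(x,y)\le1/3$. It is also PSPACE-hard to decide whether a given point is an $\varepsilon$-equilibrium for the two-move proposal.*

**Theorem 2.8 (No constraints).** *Let both players range over Euclidean spaces.*

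*(a) For any prescribed $\varepsilon\in(0,1]$, an $\varepsilon$-equilibrium can be found with probability $9/10$ using $\mathrm{poly}(d,b,L,1/\varepsilon)$ evaluations and samples.*

*(b) Fix any sufficiently small rational $\varepsilon\ge0$ and any proposal distributions on $\{-1,1\}$. It is NP-hard to find an $\varepsilon$-equilibrium with $\partial_y^2f\le1$, when one exists, for efficiently computable $f:\mathbb R\times\mathbb R\to\mathbb R$. This holds even when $b$, $L$ and the Lipschitz constant of the Hessian are $O(1)$.*

**Comparison to the convex and concave cases.** Our quadratic instances give each player one direction of the wrong curvature, and both are needed. If $f$ is convex in $x$, every exact first-order stationary point is an equilibrium, since $\mathcal L_\varepsilon(x',y)\ge f(x',y)\ge f(x,y)$. If $f$ is concave in $y$, then $\mathcal L_0(x,y)=\max_{y'}f(x,y')$, as in the proof of MSV's Theorem G.5. Two convex quadratic programs then give a $0$-equilibrium for the two-move proposal.

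## 3 Key Ideas in the Proof

**Step 1: A response that tries every assignment.** Write $y=(t,u)$. At $x=0$ the loss has a ridge that starts at $y=0$ and rises in $t$ at a rate just above the window. Along the ridge, $t$ runs through all assignments and $u$ evaluates $F$ on them. Each satisfying assignment creates a shallow trench across the entire box. The max-player may leave the ridge, but (1) limits how far below it he can be, and the trench is deeper than this limit.

**Step 2: A resting point that certifies unsatisfiability.** At $x=1$ the max-player rests at $y=0$. The loss there is higher than the ridge at the trench and lower than the top of the ridge. If $F$ is satisfiable, the min-player profits by moving from this point to $x=0$, since the response is blocked. From the top of the ridge she always profits by moving to $x=1$.

**Step 3: Excluding all other points.** The ridge exceeds the tolerance by only $O(\eta)$, while the tolerance itself may be a constant. So the gates could have large errors at a point of small slope. We prove that, away from the trenches, these errors add at least as much slope in $u$ as they remove in $t$. The cubic term keeps the ridge steep for $x$ near $0$, and a concave term in $x$ rules out intermediate $x$. Finally, the resting point is pinned to a vertex. Otherwise the max-player could begin below the ridge and use that deficit to cross the trench.

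## 4 Conclusion

On a box, the tractability of the MSV equilibrium depends on the algorithm's freedom to choose its tolerance. An inverse-polynomial window gives polynomial time, and an exponentially narrow one gives NP-hardness. We leave two questions open. Is a prescribed positive constant tolerance already hard for quadratics? What is the optimal exponent of $1/\eta$ for polynomial losses? The instances in Theorem 2.6 are only piecewise polynomial.

## A The Full Construction

Let $F$ have variables $X_1,\dots,X_n$ and clauses $C_1,\dots,C_m$, each a set of at most three literals, with $n,m\ge1$.

**Setting parameters.**

1. $N=n+m+1$ and $D=2N+2$.
2. $\lambda=1/64$ and $\mu=\lambda^N/4$.
3. $w=2^{-n-1}$ and $\kappa=\mu/(8D)$.
4. $\eta=\frac{\mu}{20}(\kappa w/m)^2$ and $\varepsilon_1=\varepsilon_0+\eta$. Note that $0<\varepsilon_1<1/2$.

**Variables.** Let $y=(t,u)$ with $t\in[0,14]$. The vector $u\in\mathbb R^D$ consists of pairs $u_0=(e,h)$ and $u_i=(p_i,q_i)$ for $1\le i\le N$. It ranges over the box $\mathcal U$ in which $h\in[0,\kappa]$ and all other coordinates lie in $[0,1]$. Let $\sigma(u)$ be the sum of the coordinates of $u$.

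**Gates.** Define the linear forms
$$
\begin{aligned}
\ell_1&=e-h/2,\\
\ell_i&=p_{i-1}+q_{i-1}-2^{-i}h&&(2\le i\le n),\\
\ell_{n+j}&=wh-\sum_{X_i\in C_j}p_i-\sum_{\neg X_i\in C_j}q_i&&(1\le j\le m),\\
\ell_N&=\frac1m\Big(wh-\sum_{j=1}^mp_{n+j}\Big).
\end{aligned}
$$
Each $\ell_i$ depends only on $u_0,\dots,u_{i-1}$, and its coefficient vector has Euclidean norm at most $2$. Put
$$P(t,u)=(e+h-\kappa t)^2+2e(\kappa-h)+\sum_{i=1}^N\lambda^i\big[(p_i-q_i-\ell_i)^2+2p_iq_i\big],\qquad H=P+p_N^2.$$
Both functions are nonnegative on $\mathcal Y=[0,14]\times\mathcal U$.

**The loss.** Let
$$\phi(x)=\varepsilon_0(1+4x-12x^2)+\eta(4-10x),\qquad\psi(x)=\varepsilon_1\big(10x+400x(1-x)\big),$$
$$f(x,t,u)=\psi(x)+\phi(x)\,t-H(t,u)-2\varepsilon_1x\,\sigma(u).\tag{2}$$

**Decoding.** Define $\bar u(t)$ recursively by
$$\bar h=\kappa\min(t,1),\quad\bar e=\kappa\max(t-1,0),\quad\bar p_i=\max(\ell_i(\bar u),0),\quad\bar q_i=\max(-\ell_i(\bar u),0).$$
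By induction, $|\ell_i(\bar u)|\le13\kappa$ for $i\le n$. It follows that $|\ell_{n+j}(\bar u)|\le39\kappa$ and $|\ell_N(\bar u)|\le\kappa$. Therefore
$$\bar u(t)\in\mathcal U,\qquad P(t,\bar u(t))=0,\qquad\sigma(\bar u(t))\le39\kappa D\le\tfrac12,\qquad\bar u(0)=0.\tag{3}$$
The *assignment of $t$* makes $X_i$ true exactly when $\ell_i(\bar u(t))>0$. We call $t$ *satisfying* if $\bar p_N(t)>0$.

## B Main Result

**Proposition B.1.** *If $t$ is satisfying, its assignment satisfies $F$. If $F$ is satisfiable, some $t^*\in[1,2]$ has $\bar p_N(t^*)=\kappa w/m$.*

*Proof.* Suppose the assignment of $t$ falsifies $C_j$. Then every $\bar p_i$ and $\bar q_i$ appearing in $\ell_{n+j}$ vanishes. So $\bar p_{n+j}=w\bar h$, which gives $\ell_N(\bar u)\le0$ and $\bar p_N=0$.

Conversely, let $a\in\{\pm1\}^n$ satisfy $F$, with $+1$ meaning true. Set $z_n=a_nw$ and $z_{i-1}=a_{i-1}(z_i+2^{-i})$. Downward induction shows that $w\le|z_i|\le2^{-i}-w$ and that $z_i$ has sign $a_i$. Take $t^*=3/2+z_1\in[1,2]$. Then $\bar h=\kappa$, and upward induction gives $\ell_i(\bar u)=\kappa z_i$ for $i\le n$. Every clause has a literal whose coordinate is at least $\kappa w$. So all $\bar p_{n+j}$ vanish, and $\bar p_N=\kappa w/m$. $\square$

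**Proposition B.2.** *The homogeneous quadratic part $B$ of $P(t,\cdot)$ satisfies $B(u)\ge\mu\|u\|_2^2$ on $\mathbb R^D$. Moreover, for $t^*$ as in Proposition B.1, $H(t^*,u)\ge10\eta$ for all $u\in\mathcal U$.*

*Proof.* The first two terms of $P$ contribute $e^2+h^2$ to $B$. The $i$-th bracket equals
$$p_i^2+q_i^2-2\ell_i(p_i-q_i)+\ell_i^2\ \ge\ \tfrac12\|u_i\|_2^2-3\ell_i^2\ \ge\ \tfrac12\|u_i\|_2^2-12\sum_{k<i}\|u_k\|_2^2,$$
where we applied $2|\ell p|\le p^2/2+2\ell^2$ twice. After summing, the coefficient of $\|u_k\|_2^2$ is at least $\lambda^k(\frac12-\frac{12}{63})\ge\mu$.

By (3), $\bar u(t)$ minimizes $P(t,\cdot)$ on the convex set $\mathcal U$, with value $0$. Hence $P(t,u)\ge\mu\|u-\bar u(t)\|_2^2$. At $t^*$ this gives
$$H(t^*,u)\ge\mu\big[(p_N-\bar p_N)^2+p_N^2\big]\ge\mu\bar p_N^2/2=10\eta.\qquad\square$$

Write $s=s_t+s_u$ for the contributions of $t$ and of $u$ to the slope.

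**Proposition B.3.** *At any point $(x,t,u)$ where $t$ is not satisfying:*

*(i) $|\partial_tf-\phi(x)|\le s_u+\varepsilon_1x$;*

*(ii) $f\ge\psi(x)+\phi(x)t-s_u-\varepsilon_1$;*

*(iii) if $t=0$, $x>1/2$ and $s_u\le\varepsilon_1$, then $u=0$.*

*Proof.* Let $v=\bar u(t)-u$. As $t$ is not satisfying, $H(t,\bar u(t))=0$. Expanding the quadratic $H(t,\cdot)$ about $u$ and using Proposition B.2 gives
$$-\langle\nabla_uH(t,u),v\rangle\ge H(t,u)+\mu\|v\|_2^2.$$
The direction $v$ is feasible, so $\langle\nabla_uf,v\rangle\le s_u\|v\|_\infty$. Thus
$$H(t,u)+\mu\|v\|_2^2-2\varepsilon_1x\,\sigma(v)\le s_u\|v\|_\infty.\tag{4}$$

For (i), use $H\ge0$ and $\sigma(v)\le D\|v\|_\infty$ in (4) to get $\mu\|v\|_\infty\le s_u+2D\varepsilon_1x$. Since $\bar e+\bar h=\kappa t$,
$$|\partial_tf-\phi(x)|=2\kappa|e+h-\kappa t|\le4\kappa\|v\|_\infty\le\frac{s_u}{2D}+\varepsilon_1x.$$

For (ii), use $\|v\|_\infty\le1$ and (3) in (4):
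$$H(t,u)+2\varepsilon_1x\,\sigma(u)\le s_u+2\varepsilon_1x\,\sigma(\bar u)\le s_u+\varepsilon_1.$$

For (iii), we have $v=-u$. So (4) gives $2\varepsilon_1x\,\sigma(u)\le\varepsilon_1\|u\|_\infty\le\varepsilon_1\sigma(u)$, which forces $u=0$. $\square$

**Lemma B.4.** *Suppose that $s(x,y)\le\varepsilon_1$ and $t$ is not satisfying. Then either $f(x,y)>11\varepsilon_1$, or $y=0$ and $f(x,y)\ge10\varepsilon_1$.*

*Proof.* We apply Proposition B.3 in three ranges of $x$.

*Case $x\le1/4$.* Here $1+4x-12x^2\ge1+x$ and $4-10x>1+x$, so $\phi(x)>\varepsilon_1(1+x)$. If $t<14$, then (i) gives $s_t\ge\partial_tf>\varepsilon_1-s_u$, contradicting $s\le\varepsilon_1$. So $t=14$, and (ii) gives $f\ge12\varepsilon_1$.

*Case $1/4\le x\le3/4$.* Here $\psi(x)\ge75\varepsilon_1$. By concavity, $\phi(x)\ge\phi(3/4)\ge-\frac72\varepsilon_1$. So (ii) gives $f\ge(75-49-2)\varepsilon_1=24\varepsilon_1$.

*Case $x\ge3/4$.* Here $\phi(x)\le\phi(3/4)\le-\frac{11}4\varepsilon_1$. If $t>0$, then (i) gives $s_t\ge-\partial_tf>\varepsilon_1-s_u$, again a contradiction. So $t=0$, and $u=0$ by (iii). Finally,
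$$f=\psi(x)=10\varepsilon_1+\varepsilon_1(1-x)(400x-10)\ge10\varepsilon_1.\qquad\square$$

**Lemma B.5.** *Let $\varepsilon\ge\varepsilon_0$. Then $\mathcal L_\varepsilon(1,y)\le10\varepsilon_1$ for all $y$. If $F$ is satisfiable, then $\mathcal L_\varepsilon(0,0)\le8\varepsilon_1$.*

*Proof.* Since $\phi(1)<0$ and $H,\sigma\ge0$, we have $f(1,\cdot)\le\psi(1)=10\varepsilon_1$.

At $x=0$ the loss is $(\varepsilon_0+4\eta)t-H(t,u)$, which vanishes at $y=0$. By (1), every point of an $\varepsilon$-increasing path from $0$ has $f\ge\varepsilon_0t$, that is, $H(t,u)\le4\eta t$. At $t=t^*\le2$ this would give $H\le8\eta$, contradicting Proposition B.2. By continuity the path stays in $\{t<t^*\}$, where $f\le2\varepsilon_0+8\eta\le8\varepsilon_1$. $\square$

*Proof of Theorem 2.3.* Item 1 follows from (2), the geometric decay of the weights, and Proposition B.2.

For item 2, let $F$ be satisfiable and let $(x,y)$ be an $\varepsilon$-equilibrium with $\varepsilon\in[\varepsilon_0,\varepsilon_1]$. Suppose $t$ is not satisfying. By Lemmas B.4 and B.5, either
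$$\mathcal L_\varepsilon(1,y)\le10\varepsilon_1<f(x,y)-\varepsilon\qquad\text{or}\qquad\mathcal L_\varepsilon(0,y)\le8\varepsilon_1<f(x,y)-\varepsilon.$$
Each move has probability $1/2>\varepsilon$, a contradiction. So $t$ is satisfying, and its assignment satisfies $F$ by Proposition B.1.

Finally, let $\varepsilon_0=0$ and rescale each side of $\mathcal Y$ to $[0,1]$. The new slope is at least $\kappa$ times the old one. In this case Lemma B.5 uses only that $f$ does not decrease along the path, which is unaffected by rescaling. So the proof applies on the unit cube with the window $[0,\kappa\eta]$. $\square$

## C Upper Bounds

Moving a distance $\tau$ in $\ell_\infty$ changes $f$ by at most $Ld\tau$, and changes $\nabla f$ by at most $Ld\tau$ in $\ell_1$.

**Proposition C.1.** *Let $\theta\ge0$ and $\alpha>0$. From any $(x,y)$ there is a $\theta$-increasing path to a point of slope at most $\theta+\alpha$. It can be computed with $O\big(1+\frac{bLd}{\alpha(\theta+\alpha)}\big)$ gradient evaluations.*

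*Proof.* Proceed in rounds of duration $\tau_0=\alpha/(4Ld)$. At the start of a round compute $g=\nabla_yf$. Move each coordinate with velocity $\operatorname{sign}(g_i)$ until the boundary blocks it. Let $r$ be the sum of $|g_i|$ over the coordinates still moving. Stop the entire procedure as soon as $r\le\theta+\alpha/2$.

Within a round, the true gradient is within $\alpha/4$ of $g$ in $\ell_1$. So $f$ grows at rate more than $\theta+\alpha/4$ until we stop. The number $r$ is the slope at the current point computed with $g$, so the final slope is at most $\theta+3\alpha/4$. Every full round gains at least $(\theta+\alpha/4)\tau_0$, and the total gain is at most $2b$.

All coordinates remain integer combinations of $\tau_0$, the initial coordinates and the box endpoints. So a single common denominator serves for all rounds. $\square$

Let $f_{\min}(\theta)$ be the minimum of $f$ over $\{s\le\theta\}$. This set is compact by lower semicontinuity. It is nonempty because a maximizer of $f(x,\cdot)$ has slope $0$.

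**Lemma C.2.** *$\mathcal L_\theta(x,y)\ge f_{\min}(\theta)$ for all $x$ and $y$.*

*Proof.* Apply Proposition C.1 with $\alpha\to0$. A limit point of the endpoints has slope at most $\theta$ and loss at most $\mathcal L_\theta(x,y)$. $\square$

*Proof of Theorem 2.5.* By Lemma C.2, any minimizer of $f$ over $\{s\le\varepsilon\}$ is an $\varepsilon$-equilibrium for every $\mathcal D$.

(a) For each face of $\mathcal Y$, consider the triples $(x,y,r)$ with $x\in\mathcal X$ and $y$ in that face, subject to:

- $r\ge0$ and $\sum_ir_i\le\varepsilon$;
- $r_i\ge\partial_{y_i}f$, unless the face fixes $y_i$ at its upper bound;
- $r_i\ge-\partial_{y_i}f$, unless the face fixes $y_i$ at its lower bound.

Since $\nabla f$ is affine, each such set is a polytope with a polynomial-size description. The union of their projections is $\{s\le\varepsilon\}$. A rational quadratic attains its minimum over a nonempty rational polytope at a rational point of polynomial bit length (Vavasis, 1990). So it suffices to minimize $f$ over the points of polynomial bit length with $s\le\varepsilon$. With an NP oracle, binary search finds the optimal value and prefix search finds the point.

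(b) Let $C=(2b+\varepsilon_0)/\eta$ and $\Phi=f+C\max(s,\varepsilon_0)$. Then $\Phi^*:=\inf\Phi\le b+C\varepsilon_0$.

Take a uniform grid that includes the box endpoints and has mesh at most $\varepsilon_0/((1+C)Ld)$. Rounding to the grid leaves boundary coordinates unchanged, so it creates no new feasible directions. Hence it raises $\Phi$ by at most $\varepsilon_0$. The NP oracle finds a grid minimizer $(x,y)$, which has $\Phi(x,y)\le\Phi^*+\varepsilon_0$.

Put $\varepsilon=\max(s(x,y),\varepsilon_0)$. Then $C\varepsilon\le2b+\varepsilon_0+C\varepsilon_0$, so $\varepsilon\le\varepsilon_0+\eta$. Also
$$f_{\min}(\varepsilon)\ge\Phi^*-C\varepsilon\ge f(x,y)-\varepsilon_0.$$
By Lemma C.2, $(x,y)$ is an $\varepsilon$-equilibrium.

(c) Let $K=\lceil2b/\varepsilon_0\rceil+1$, $\alpha=\eta/K$ and $\theta_k=\varepsilon_0+k\alpha$. Use Proposition C.1 to reach a point of slope at most $\theta_1$.

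In stage $k\ge1$ we hold a point $(x,y)$ of slope at most $\theta_k$. Draw $R=\lceil\varepsilon_0^{-1}\ln(10K)\rceil$ proposals, and answer each by Proposition C.1 with parameters $\theta_k$ and $\alpha$. If some endpoint has loss below $f(x,y)-\varepsilon_0$, move there and begin stage $k+1$. Otherwise output $(x,y)$ with $\varepsilon=\theta_k$.

Since $|f|\le b$, there are at most $K$ stages. If the current point is not a $\theta_k$-equilibrium, each proposal succeeds with probability more than $\varepsilon_0$, because the endpoint's loss is at most $\mathcal L_{\theta_k}(x+\Delta,y)$. So the output is wrong with probability at most $K(1-\varepsilon_0)^R\le1/10$. The number of evaluations is $O\big(KR(1+bLdK/(\varepsilon_0\eta))\big)$. For the two-move proposal, all numbers keep polynomial bit length, as in Proposition C.1. $\square$

## D Hardness of Checking

We reduce from the following problem, which is PSPACE-complete (Bonsma & Cereceda, 2009). Given a graph $(V,E)$ and proper 4-colorings $\pi_0,\pi_1$, decide whether they are *connected*, meaning that one can be changed into the other one vertex at a time through proper colorings.

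*Proof of Theorem 2.7.* Let $\rho=4^{-|V|}/2$ and $\zeta=\rho/10$. The max-player controls $y=(t,z,u)\in[0,1]^{4|V|+2}$, with a coordinate $u_{v,c}$ for each vertex $v$ and color $c$. Set
$$Q(u)=\sum_v\Big(\sum_cu_{v,c}-\rho\Big)^2+\sum_{vv'\in E}\sum_cu_{v,c}u_{v',c},\qquad W(u)=\sum_v\sum_{c\ne\pi_1(v)}u_{v,c},$$
$$f(x,y)=x+(1-x)(\varepsilon+\zeta^2)\,t-Q(u)-zW(u)+z^2.$$
Let $y^0$ have $u_{v,\pi_0(v)}=\rho$ for each $v$, and all other coordinates zero.

At $(1,y^0)$ we have $\partial_tf=0$ and $\partial_zf\le0$, and $u$ minimizes $Q$ over the cube. So the slope is $0$, and the loss is $1$. Hence $(1,y^0)$ is an $\varepsilon$-equilibrium exactly when $\mathcal L_\varepsilon(0,y^0)\ge1-\varepsilon$. It remains to show that this simulated loss is at least $1$ if the colorings are connected, and at most $1/3$ otherwise.

*Connected colorings.* Take a recoloring sequence with fewer than $4^{|V|}$ steps. Perform each step by transferring mass $\rho$ between two colors at unit speed, while increasing $t$ at unit speed. Throughout, $Q=z=0$, so the loss grows at rate $\varepsilon+\zeta^2$. This takes time less than $1/2$ and ends with $W=0$. Now increase $t$ and $z$ together for time $1/2$. Then increase $z$ alone up to $1$, which gains at rate $2z\ge1$. The final loss is at least $1$.

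*Unconnected colorings.* By (1), every point of an $\varepsilon$-increasing path from $y^0$ at $x=0$ has $f\ge\varepsilon t$, and so
$$Q+zW-z^2\le\zeta^2.\tag{5}$$
Suppose that $z$ reaches $\zeta$, and consider the path up to the first such time. On this part $Q\le2\zeta^2=\rho^2/50$.

Call a color $c$ *active* at $v$ if $u_{v,c}>\rho/5$. Each vertex has total mass more than $6\rho/7$, so it has an active color. Adjacent vertices share no active color, as that would give $Q>\rho^2/25$. Thus every selection of one active color per vertex is a proper coloring, and all selections at a given time are connected to each other.

Being active is an open condition, so the connected class of these selections is locally constant in time. It is therefore always the class of $\pi_0$, and $\pi_1$ is never a selection. So some vertex $v$ has an active color other than $\pi_1(v)$, which gives $W>\rho/5=2\zeta$. At $z=\zeta$ we get $zW-z^2>\zeta^2$, contradicting (5).

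Hence $z<\zeta$ on every path, and $f\le\varepsilon+2\zeta^2\le1/3$. $\square$

## E Extension to Scalar and Unconstrained Losses

Let $F$ be a CNF formula on $n$ variables. Split an interval $I$ into $2^n$ closed cells of width $\omega$, one for each assignment. Let $\beta(z)=z^3(1-z)^3$. On each cell $[c,c+\omega]$ whose assignment satisfies $F$, put
$$\chi_k(t)=\omega^k\beta\big((t-c)/\omega\big),$$
and put $\chi_k=0$ elsewhere. This function is nonnegative, $C^2$ and efficiently computable. The functions $\chi_2'$ and $\chi_3''$ are $O(1)$-Lipschitz. Since $\beta'(1/4)=27/512$, each satisfying cell contains an interval on which
$$\chi_k'>\omega^{k-1}/20.\tag{6}$$

*Proof of Theorem 2.6.* Take $I=[1,2]$, $\eta=2^{-n}/80$ and $\varepsilon_1=\varepsilon_0+\eta$. Define $\phi$ and $\psi$ by the formulas of Appendix A with these values, and let
$$f(x,t)=\psi(x)+\phi(x)t-\chi_2(t)\qquad\text{on }[0,1]\times[0,14].$$
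Outside the satisfying cells, $\partial_tf=\phi(x)$ and $f=\psi(x)+\phi(x)t$. So the proof of Lemma B.4 applies there, with $s_u=0$ and no variable $u$.

Lemma B.5 also holds. Its first part follows from $\chi_2\ge0$. For the second, if $F$ is satisfiable then (6) gives an interval in $[1,2]$ on which $\partial_tf(0,t)<\varepsilon_0$. By (1), no $\varepsilon$-increasing path crosses it from left to right.

As in the proof of Theorem 2.3, for satisfiable $F$ every equilibrium in the window has $t$ in a satisfying cell. The assumed algorithm would therefore decide $F$ in time $2^{(1-c)n}\mathrm{poly}(|F|)$. $\square$

*Proof of Theorem 2.8.* (a) Alternate two steps. First run gradient *descent* in $y$, with step size $1/L$, until $\|\nabla_yf\|_1\le\varepsilon$. Then draw $R$ proposals, with $R$ as in Appendix C for $\varepsilon_0=\varepsilon$. Accept one with $f(x+\Delta,y)<f(x,y)-\varepsilon$, and stop if there is none.

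The loss never increases, and each descent step lowers it by at least $\varepsilon^2/(2Ld)$. So the cost is polynomial. Since $f(x+\Delta,y)\le\mathcal L_\varepsilon(x+\Delta,y)$, the error analysis of Theorem 2.5(c) applies.

(b) Fix two 2-periodic $C^3$ piecewise polynomials $g_0,g_1$ with rational data such that:

- modulo $2$, $g_0'$ vanishes exactly on $\{-\frac12\}\cup[\frac18,\frac38]\cup\{1\}$;
- $g_0'$ is positive on the rest of $(-\frac12,1)$ and negative on $(1,\frac32)$;
- $g_0''(-\frac12)\ge2$, and $g_1'=1$ on $[0,\frac12]$.

Choose $r\in(0,\frac18)$ and $c_0>0$ so that $g_0''>\frac32$ within distance $r$ of $-\frac12$, and $g_0\ge g_0(\frac38)+c_0$ within distance $r$ of $1$.

Take $I=[\frac18,\frac38]$, extend $\chi_3$ with period $2$, and put
$$a=\varepsilon+\omega^2/20,\qquad g=g_0+ag_1-\chi_3,\qquad f(x,y)=g(x+y).$$
By taking $\varepsilon$ small and padding $F$ with unused variables, we may assume that $a$ is smaller than any fixed constant depending on $g_0$, $g_1$, $r$ and $c_0$.

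Let $F$ be satisfiable, let $(x,y)$ be an $\varepsilon$-equilibrium with $\partial_y^2f\le1$, and put $z=x+y$. Since $|g'(z)|\le\varepsilon$, compactness shows that, modulo $2$, $z$ lies within $r$ of $-\frac12$, within $r$ of $1$, or in $[0,\frac12]$. The first case is impossible because $g''>1$ there.

In the second case, either move sends $z$ into $[-r,r]$ modulo $2$. An $\varepsilon$-increasing path from there cannot cross $[-\frac14,-\frac18]$ leftward, since $g'>0$ on that interval. It cannot cross the interval given by (6) rightward, since $g'<\varepsilon$ there. So it stays in $[-\frac14,\frac38]$, where $g\le g_0(\frac38)+O(a)$. But $g(z)\ge g_0(\frac38)+c_0-O(a)$. Every move therefore gains more than $\varepsilon$, a contradiction.

So $z\in[0,\frac12]$ modulo $2$. On this interval $g'\ge a>\varepsilon$ outside the satisfying cells. Hence $z$ lies in a satisfying cell and reveals a satisfying assignment.

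Finally, such an equilibrium exists whenever $F$ is satisfiable. By (6) and the intermediate value theorem, a satisfying cell contains a point with $g'=\varepsilon$, and there $|g''|=O(\omega)\le1$. Either move sends this point into $[\frac98,\frac{11}8]$ modulo $2$. Since $g'<-\varepsilon$ on $[1+r,\frac{11}8]$, the max-player can climb to $1+r$, where the loss exceeds its original value. $\square$
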